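\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}

\title{Padding Separates Positional Encoding from\\ Persistent Homology on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positional encoding (PE) and persistent homology (PH) both supply graph neural networks with information that message passing misses. The main result of Verma, Souza and Garg (2025) is that the two are incomparable, and that their combination PiPE is strictly more expressive than either. We give a short, self-contained proof. Placing a few long cycles beside a graph makes its Laplacian encoding vanish. This reduces the whole result to two familiar comparisons: a path against a star, and one cycle against two. The proof needs no numerical computation and no earlier expressivity theorem. It covers every encoding dimension, with or without the trivial eigenvectors, and persistence diagrams of both dimensions.
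\end{abstract}

\begin{figure}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Pair & Cannot separate it & Can separate it\\
\midrule
Prop.~\ref{prop:inc}, S1 & path, star & PH & PE\\
Prop.~\ref{prop:inc}, S2 and S3 & one cycle, two cycles (padded) & PE & PH\\
Prop.~\ref{prop:lspe} & one cycle, two cycles (padded) & LSPE & PiPE\\
Prop.~\ref{prop:ph} & path, star (padded) & PH+LPE & PiPE\\
\bottomrule
\end{tabular}
\caption{\textbf{The proof at a glance.}}
\label{fig:overview}
\end{figure}

\section{Introduction}

Message-passing graph neural networks (GNNs) are a standard tool for relational data, but they distinguish no more graphs than the 1-Weisfeiler--Leman test \citep{xu,morris}. One remedy is to give each node a positional encoding, built from Laplacian eigenvectors or random walks \citep{lappe,lspe}. Another is persistent homology, which records components and cycles along a filtration \citep{horn,immonen}.

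\citet{verma} compared these remedies. Their main result has two halves. First, PH is incomparable with both Laplacian and random walk PE (their Propositions 3.1 and 3.2). Second, their model PiPE is strictly more expressive than both message passing and PH applied to Laplacian PE (their Propositions 4.1 and 4.2). The proofs use five pairs of graphs, six numerically computed matrices, and a characterization theorem of \citet{immonen}.

This note derives both halves from one observation. A Laplacian encoding retains only $k$ eigenvectors, and all of them can be made to live on extra components that we choose. On the graphs being compared the encoding is then zero, so it can be ignored.

The \textbf{contributions} are as follows.
\begin{enumerate}
\item (\textbf{Simplicity}) One padding lemma and two pairs of graphs give all four propositions (Figure~\ref{fig:overview}).
\item (\textbf{Scope}) The same argument handles every $k$ and both treatments of the eigenvalue $0$. The original counterexamples use walks of length $4$, and eigenvectors of eigenvalue $0$ only.
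\item (\textbf{Completeness}) We close a gap in the original proof of Proposition 4.2. Its pair, $n$ four-cycles against $n$ four-node paths, is separated by 1-dimensional diagrams, which the statement allows. Our pair has equal diagrams in both dimensions.
\end{enumerate}

\section{Background}

We recall the definitions of \citet{verma} and make the role of eigenvector choices explicit.

\textbf{Notation.} Graphs are finite, simple and unattributed, and have no isolated nodes. We write $G\sqcup H$ for a disjoint union and $kG$ for $k$ disjoint copies of $G$. The cycle on $n$ nodes is $C_n$, and the path and star on four nodes are $P_4$ and $K_{1,3}$. The Betti numbers are the number of components $\beta_0$ and $\beta_1=|E|-|V|+\beta_0$. Given the adjacency matrix $A$ and degree matrix $D$, put
\[
W=D^{-1}A,\qquad \Delta=I-D^{-1/2}AD^{-1/2}=D^{1/2}(I-W)D^{-1/2}.
\]
Thus $Wy=\mu y$ if and only if $\Delta D^{1/2}y=(1-\mu)D^{1/2}y$. The eigenvalues of a graph are those of $\Delta$. They are nonnegative, and $0$ has multiplicity $\beta_0$ \citep{chung}.

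\subsection{Graph positional encoding}

An encoding gives each node $v$ a vector $p_v\in\mathbb R^k$. We denote the multiset of these vectors by $\Phi_k(G)$.
\begin{itemize}
\item Random walk PE (RWPE) sets $p_v=(W_{vv},(W^2)_{vv},\dots,(W^k)_{vv})$.
\item Laplacian PE (LPE) sets $p_v=(u_1(v),\dots,u_k(v))$, where $u_1,\dots,u_k$ are orthonormal eigenvectors of $\Delta$ for the $k$ lowest eigenvalues, in increasing order. Zero columns are appended if there are too few eigenvectors. The eigenvalue $0$ is either \emph{skipped}, as in the definition of \citet{verma}, or \emph{kept}, as in their counterexamples. All our statements hold under both conventions.
\end{itemize}

An LPE depends on a choice of eigenvectors, and a sign flip can make a graph look different from itself. We therefore say that two graphs have \emph{different} LPEs if these differ for every choice, and \emph{equal} LPEs otherwise. The original counterexamples also need this reading, since they select vectors from a multiple eigenspace.

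LSPE \citep{lspe} refines an encoding by message passing. From $p^0_v=p_v$ and a constant $x_v^0$, it computes
\begin{equation}\label{eq:mp}
\begin{aligned}
x_v^{\ell+1}&=\mathrm{Upd}^x_\ell\big(x_v^\ell,p_v^\ell,\mathrm{Agg}^x_\ell\multiset{(x_u^\ell,p_u^\ell):u\in\mathcal N(v)}\big),\\
p_v^{\ell+1}&=\mathrm{Upd}^p_\ell\big(p_v^\ell,\mathrm{Agg}^p_\ell\multiset{p_u^\ell:u\in\mathcal N(v)}\big).
\end{aligned}
\end{equation}
Here $\mathcal N(v)$ is the set of neighbors of $v$, and the update and aggregation maps are arbitrary. The output is a readout of the multiset of final states $(x_v^L,p_v^L)$.

\subsection{Persistent homology on graphs}

Given node colors $c_v$ and a real function $f$ on colors, filter $G$ by the subgraphs induced on $\{v:f(c_v)\le\alpha\}$. The diagrams $\mathcal D^0$ and $\mathcal D^1$ are the multisets of (birth, death) pairs of components and of independent cycles. Pairs $(a,a)$ are retained, so $|\mathcal D^0|=|V|$. Two facts are immediate from the definition.
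\begin{itemize}
\item[(F1)] Each diagram of a disjoint union is the multiset union of the diagrams of its parts.
\item[(F2)] If $f(c_v)=a$ for all $v$, the whole graph appears at once. Then $\mathcal D^i$ contains $\beta_i$ copies of $(a,\infty)$, and the only other pairs are $|V|-\beta_0$ copies of $(a,a)$ in $\mathcal D^0$.
\end{itemize}
Plain PH on an unattributed graph uses a single color, so by (F2) it sees exactly $|V|$, $\beta_0$ and $\beta_1$. The class PH+LPE computes both diagrams from the colors $c_v=p_v$ given by the LPE, with arbitrary $f$.

\section{Blind spots of PE and PH}

We start with the padding lemma and then state the incomparability result. The proofs are in Appendix~\ref{ap:proofs}.

\begin{lemma}[Padding]\label{lem:pad}
Let $X$ and $Y$ be graphs on the same node set, let $k\ge1$, and let $R=kC_N$ with $N$ large enough. Then $R\sqcup X$ and $R\sqcup Y$ have a common $k$-dimensional LPE, with the same eigenvalues, that vanishes outside $R$. If the eigenvalue $0$ is skipped, every LPE of either graph is of this kind.
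\end{lemma}

When $0$ is skipped, then, no favorable choice is involved: the two graphs admit exactly the same encodings. When $0$ is kept, one may take the usual kernel vectors of the $k$ largest components. Since the eigenvalues also agree, appending them to each $p_v$ would change none of our arguments. To drop only the first eigenvector, keep $0$, apply the lemma with $k+1$, and delete the first column.

\begin{proposition}[Incomparability; Propositions 3.1 and 3.2 of \citealp{verma}]\label{prop:inc}
Let $\Phi_k$ be either LPE or RWPE.
\begin{itemize}
\item[S1.] Some pair $G_1\ncong G_2$ of equal order has equal $\beta_0$ and equal $\beta_1$, yet $\Phi_k(G_1)\ne\Phi_k(G_2)$ for all $k>\beta_0(G_1)$.
\item[S2.] For every $k\ge1$, some pair has $\beta_1(G_1)\ne\beta_1(G_2)$, yet $\Phi_k(G_1)=\Phi_k(G_2)$.
\item[S3.] For every $k\ge1$, some pair has $\beta_0(G_1)\ne\beta_0(G_2)$, yet $\Phi_k(G_1)=\Phi_k(G_2)$.
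\end{itemize}
\end{proposition}

For each $k$, a single pair witnesses S2 and S3 for both encodings at once.

\section{Persistence-informed positional encoding}

PiPE \citep{verma} adds topological features to LSPE. At layer $\ell$ it computes the diagrams of the colors $p_v^\ell$ under a function $f_\ell$. The pairs of $\mathcal D^0$ are assigned bijectively to the nodes. Those of $\mathcal D^1$ are assigned to distinct edges, and the remaining edges receive a dummy symbol. Writing $t_v$ and $t_e$ for the assigned values, it sets
\[
r_v^{\ell,0}=\Psi_0^\ell(t_v),\qquad r_v^{\ell,1}=\sum_{e\ni v}\Psi_1^\ell(t_e),
\]
with learnable maps $\Psi_i^\ell$. These features are appended to the positional vectors on the right-hand sides of \eqref{eq:mp}. The output is a function of the readout and of the features $r$ pooled over nodes and layers.

We use sum pooling and let $\Psi_1^0$ vanish on the dummy symbol. Since each edge has two ends, the layer-$0$ diagrams satisfy
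\begin{equation}\label{eq:pool}
\sum_v r_v^{0,0}=\sum_{t\in\mathcal D^0}\Psi_0^0(t),\qquad
\sum_v r_v^{0,1}=2\sum_{t\in\mathcal D^1}\Psi_1^0(t),
\end{equation}
however the pairs were assigned. Maps $\Psi_i^\ell$ that we leave unspecified are zero. Each indicator function used below matters at only finitely many inputs, so a multilayer perceptron can realize it.

\subsection{Analysis}

A class of models \emph{separates} two encoded graphs if one of its members gives them different outputs. We write $\mathcal Q\succ\mathcal J$, and call $\mathcal Q$ strictly more expressive, if both of the following hold.
\begin{itemize}
\item \emph{Inclusion.} For all pairs of graphs and all choices of eigenvectors, $\mathcal Q$ separates whenever $\mathcal J$ does.
\item \emph{Strictness.} Some pair is separated by $\mathcal Q$ for every choice of eigenvectors, while $\mathcal J$ fails on it for some choice.
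\end{itemize}

\begin{proposition}[Proposition 4.1 of \citealp{verma}]\label{prop:lspe}
For every $k\ge1$, with the $k$-dimensional LPE as base encoding, $\mathrm{PiPE}\succ\mathrm{LSPE}$.
\end{proposition}

\begin{proposition}[Proposition 4.2 of \citealp{verma}]\label{prop:ph}
For every $k\ge1$, with the $k$-dimensional LPE as base encoding, $\mathrm{PiPE}\succ\mathrm{PH{+}LPE}$, where the latter uses the diagrams of dimensions $0$ and $1$.
\end{proposition}

Plain LPE is LSPE with no layers, and plain PH is PH+LPE with constant $f$. Hence PiPE is strictly more expressive than these as well. In both proofs the weaker class fails for every common encoding from Lemma~\ref{lem:pad}. So when $0$ is skipped, each of its models has the same set of possible outputs on the two graphs.

\section{Conclusion and Limitations}

Once padding has removed the Laplacian encoding, two elementary facts remain: message passing cannot count components, and single-color persistence cannot see degrees. Like the original Laplacian counterexamples, our padded graphs are disconnected and grow with $k$, so they say nothing about encodings that use the full spectrum. We do not revisit the auxiliary results of \citet{verma}, such as those on distance encodings, degree filtrations and higher-order Weisfeiler--Leman tests.

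\appendix

\section{Related works}

\paragraph{Graph positional encodings.}
The spectra of cycles, paths, stars and disjoint unions are classical \citep{chung}. \citet{verma} already fill the bottom of the spectrum with zeros by using many components, and they compare $C_{10}$ with $2C_5$ for RWPE. Our change is to put the low eigenvectors on a shared part, which leaves $X$ and $Y$ arbitrary and also handles positive eigenvalues. The closest later work is by \citet{flora}, who show that truncated spectral and walk encodings each miss pairs that the other detects. They match the low eigenvectors of $D-A$ on products of a path with a complete or a complete bipartite graph. This gives connected examples of the type in S2 for that Laplacian.

\paragraph{Persistent homology on graphs.}
Neither unpadded pair is new. \citet{horn} use $C_6$ and $2C_3$ to show that PH sees what message passing does not. The path and the star appear as a limitation of color-based persistence in \citet{immonen}, and \citet{franco} use them to show the benefit of adding message passing. The two inclusions below follow the idea of \citet{verma}, which is to switch off part of PiPE.

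\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:pad}}

The cycle $C_N$ has the eigenvalue $\varepsilon=1-\cos(2\pi/N)>0$, with eigenvector $j\mapsto\cos(2\pi j/N)$. Take $N$ so large that $\varepsilon$ is below every positive eigenvalue of $X$ and of $Y$. In $R=kC_N$, both $0$ and $\varepsilon$ have multiplicity at least $k$.

The Laplacian of a disjoint union is block diagonal. So, under either convention, the $k$ lowest eigenvalues of $R$ are also the $k$ lowest of $R\sqcup X$ and of $R\sqcup Y$. Any LPE of $R$, extended by zero, is therefore an LPE of both graphs.

If $0$ is skipped, these eigenvalues lie in $(0,\varepsilon]$, where $X$ and $Y$ have none. All their eigenvectors then vanish outside $R$, so every LPE arises in this way. \qed

\subsection{Proof of Proposition~\ref{prop:inc}}

\textbf{S1.} Take $P_4$ and $K_{1,3}$. Both have $\beta_0=1$ and $\beta_1=0$. Let $k\ge2$.

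\emph{RWPE.} A two-step walk from the center of the star returns with probability $1$. This holds at no node of $P_4$, since each has another node at distance two.

\emph{LPE.} Consider the column belonging to the smallest positive eigenvalue: the first if $0$ is skipped, and the second if it is kept. It equals $D^{1/2}y$, where $y$ is an eigenvector for the second largest eigenvalue of $W$.

For the star, $W$ has rank two and spectrum $1,0,0,-1$. The equation $Wy=0$, read at a leaf, says that $y$ vanishes at the center. For the path, $W$ has the simple eigenvalues $1,\frac12,-\frac12,-1$, with eigenvectors
\[
(1,1,1,1),\quad(2,1,-1,-2),\quad(2,-1,-1,2),\quad(1,-1,1,-1).
\]
So the column always contains a zero for the star, and never does for the path.

\medskip\noindent
\textbf{S2 and S3.} Put $m=k+2$ and use Lemma~\ref{lem:pad} to form
\begin{equation}\label{eq:pair}
G_1=R\sqcup C_{2m},\qquad G_2=R\sqcup 2C_m .
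\end{equation}
Both Betti numbers equal $k+1$ for $G_1$ and $k+2$ for $G_2$. The LPEs are equal by the lemma.

The RWPEs agree on $R$. Outside $R$, every cycle is longer than $k$, so a walk of at most $k$ steps is closed exactly when it takes equally many steps in each direction. The probability of this does not depend on the length of the cycle. Hence the RWPEs agree there too. \qed

\subsection{Proof of Proposition~\ref{prop:lspe}}

\textbf{Inclusion.} Every LSPE model is a PiPE model that ignores the features $r$.

\medskip\noindent
\textbf{Strictness.} Take the pair \eqref{eq:pair} with a common LPE from Lemma~\ref{lem:pad}, and run any LSPE model on both graphs. The states on $R$ agree, since no edge leaves $R$. Outside $R$, all nodes of both graphs start in the same state and have two neighbors, also outside $R$. By induction on \eqref{eq:mp}, they share one state at every layer. So the outputs are equal.

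In PiPE, take $f_0=0$ and let $\Psi_0^0$ be the indicator of $(0,\infty)$. By (F2) and \eqref{eq:pool}, the pooled feature is $\beta_0$, whatever the encoding. This separates the pair. \qed

\subsection{Proof of Proposition~\ref{prop:ph}}

\textbf{Inclusion.} Suppose that $f$ gives two encoded graphs different diagrams $\mathcal D^i$, and pick a pair $t$ whose multiplicities differ. Take $f_0=f$ and let $\Psi_i^0$ be the indicator of $t$. By \eqref{eq:pool}, the pooled features differ.

\medskip\noindent
\textbf{Strictness.} Use Lemma~\ref{lem:pad} to form $R\sqcup P_4$ and $R\sqcup K_{1,3}$ with a common LPE, and fix any $f$. The part $R$ has the same colors in both graphs. Both trees have the single color $0$, and they have the same order and Betti numbers. By (F1) and (F2), the two graphs have the same $\mathcal D^0$ and the same $\mathcal D^1$.

In PiPE, let one layer count neighbors and set $x_v^1$ to the indicator of degree three. The sum readout is $0$ on the first graph and $1$ on the second, whatever the encoding. \qed

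\end{document}
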